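# Line Segments Are the Worst-Connected Density Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for local spectral clustering depend on how fast a random walk mixes inside the σ-expansion of a density cluster. Existing bounds either assume a form of convexity or grow like $r^{-2d}$, where $r$ is the radius of the neighborhood graph. We ask which connected shape is worst when only the volume of the expansion is fixed. We prove that a line segment exactly minimizes the relative Cheeger constant of the expansion, in every dimension and at every volume. From this we determine the worst-case mixing time up to universal constants. For a nearly uniform density it is $(\sigma/r)^2(N^2+\log d)$, where $N$ is the volume of the expansion in units of a σ-ball.

## 1. Introduction

Suppose $\mathbf X=\{x_1,\dots,x_n\}$ are independent draws from a distribution $\mathbb P$ on $\mathbb R^d$, $d\ge2$, with density $f$. A *density cluster* $\mathcal C$ is a connected component of an upper level set $\{f\ge\lambda\}$. Anonymous (n.d.), and the extended version by Green et al. (2019), study when personalized PageRank (PPR) recovers such a cluster from a neighborhood graph on $\mathbf X$. Since $\mathcal C$ may be arbitrarily thin, they follow Chaudhuri & Dasgupta (2010) and work with its *σ-expansion*
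$$\mathcal C_\sigma=\{x:\operatorname{dist}(x,\mathcal C)<\sigma\}.$$
(The closed expansion differs from this by a null set.)

The hard step in that analysis is to show that $\mathcal C_\sigma$ is well connected internally, and the good bounds require assumptions on its shape. The definition of a density cluster, however, supplies only connectedness. This raises a question: *among all connected sets whose σ-expansion has a given volume, which has the worst-connected expansion, and how bad is it?*

### 1.1. Internal Connectivity Criteria

Write $\nu$ for Lebesgue measure, $B(x,s)$ for an open ball, and $\nu_d$ for the volume of the unit ball in $\mathbb R^d$.

**Population level: Cheeger constant.** For an open set $U$, let $\operatorname{Per}(A;U)$ be the De Giorgi perimeter of $A$ inside $U$. The boundary of $U$ is not counted. The relative Cheeger constant is
$$h(U)=\inf_{A\subseteq U}\frac{\operatorname{Per}(A;U)}{\min\{\nu(A),\nu(U\setminus A)\}}.$$

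**Sample level: mixing time.** The graph $G_{n,r}$ joins $u$ and $v$ whenever $\|x_u-x_v\|\le r$, loops included. For a vertex set $S$, let $q^{(j)}_{vu}$ be the $j$-step transition probabilities of simple random walk on $G_{n,r}[S]$. Let $\widetilde\pi$ be the distribution proportional to the degrees in that subgraph. The relative pointwise mixing time is
$$\tau_{n,r}(S)=\min\Big\{j\ge1:\ \big|q^{(j)}_{vu}/\widetilde\pi_u-1\big|\le\tfrac14\ \text{ for all }u,v\in S\Big\}.$$
We study it for $S=\mathcal C_\sigma[\mathbf X]$, the set of samples that fall in $\mathcal C_\sigma$.

### 1.2. Summary of Results

1. Theorem 1 shows that any cut of $\mathcal C_\sigma$ leaving half the volume of a σ-ball on each side has at least the area of that ball's equatorial disc. Hence line segments minimize $h(\mathcal C_\sigma)$ at every volume.
2. Theorem 2 bounds $\tau_{n,r}(\mathcal C_\sigma[\mathbf X])$ for clusters of arbitrary shape.
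3. Theorem 3 shows that line segments attain this bound, simultaneously in the volume, the dimension and $\sigma/r$.
4. Corollary 1, in Section 3, gives the resulting guarantee for PPR.

All proofs are in the supplement that follows the references.

### 1.3. Related Work

The closest results are the mixing bounds in the two papers above. For a general expansion of diameter $D$, Anonymous (n.d., Theorem 2) obtains a bound with leading factor $9^d(D/r)^{2d}$. Theorem 3 there improves this, asymptotically, to roughly $d^2D^2/r^2$ under convexity. Green et al. (2019, Theorem 4) treat volume-preserving $L$-Lipschitz images of convex sets of diameter $D$. For the lazy walk they obtain $d^3D^2L^2/r^2$, up to logarithmic and density factors.

These results draw on the theory of geometric random walks (Dyer & Frieze, 1991; Lovász & Simonovits, 1993). Vempala & Wibisono (2026) sample from nonconvex bodies given a warm start, taking a Poincaré inequality as a hypothesis. Theorem 1 supplies such an inequality for every expansion of a connected set. Kiwi et al. (2025) study mixing on standard random geometric graphs, including sparse ones, rather than its dependence on the domain.

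Sharp relative isoperimetric inequalities are known inside a ball (Burago & Maz'ya, 1969; Bokowski & Sperner, 1979) and outside a convex set (Choe et al., 2007). Theorem 1(a) extends the bisection inequality for the ball, which is the case where $\mathcal C$ is a point. Krejčiřík et al. (2018) compute a different Cheeger constant for tubes, in which the boundary of the tube is counted. We know of no earlier sharp bound on $h(\mathcal C_\sigma)$ for general connected $\mathcal C$.

## 2. Internal Connectivity Bounds for Clusters of Arbitrary Shape

### 2.1. Conditions on Density Clusters

We use two conditions.

**(A1)** *Connectedness:* $\mathcal C\subset\mathbb R^d$ is nonempty, bounded and connected.

**(A2)** *Bounded density:* $0<\lambda_\sigma\le f\le\Lambda_\sigma<\infty$ on $\mathcal C_\sigma$.

For a density cluster, (A2) implies (A1). Define
$$N=\frac{\nu(\mathcal C_\sigma)}{\nu_d\sigma^d}\ge1,\qquad R=\frac{\Lambda_\sigma}{\lambda_\sigma}.$$
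The letters $c,c',c_0,c_1,\dots$ denote positive universal constants.

### 2.2. Sharp Lower Bound on the Cheeger Constant

**Theorem 1.** *Assume (A1). For a measurable set $A\subseteq\mathcal C_\sigma$, put*
$$t=\frac{\min\{\nu(A),\nu(\mathcal C_\sigma\setminus A)\}}{\nu_d\sigma^d},\qquad p=\frac{\operatorname{Per}(A;\mathcal C_\sigma)}{\nu_{d-1}\sigma^{d-1}}.$$

*(a) If $t\ge1/2$, then $p\ge1$.*

*(b) If $0<t<1/2$, then $p\ge\max\Big\{(2t)^{1-1/d},\ t\sqrt{\tfrac d2(t^{-2/d}-1)}\Big\}$.*

*(c) Consequently,*
$$h(\mathcal C_\sigma)\ge\frac{2\nu_{d-1}\sigma^{d-1}}{\nu(\mathcal C_\sigma)},\tag{1}$$
*with equality when $\mathcal C$ is a line segment of any length.*

*Remark 1.* Slide a σ-ball along $\mathcal C$. If $A$ ever bisects it, part (a) follows from the inequality for the ball. Otherwise one side of the cut is a minority in every ball, and the difficulty is to bound its total volume. Being a minority is not enough. For $\mathcal C=B(0,\sigma)$, the set $\mathcal C_\sigma\setminus B(0,\sqrt2\sigma)$ fills at most half of each ball, but a fraction $1-2^{-d/2}$ of $\mathcal C_\sigma$.

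*Remark 2.* We prove a stronger inequality that also tracks the area in which $A$ meets $\partial\mathcal C_\sigma$. We minimize its deficit over both the set and the radius σ. The minimizer has constant mean curvature, and a transport inequality then shows that shrinking σ would make a negative deficit smaller still. Arguing through the mean curvature of a minimizer goes back to Almgren (1986) and Kleiner (1992). The transport step adapts Brendle (2021) and Brendle & Eichmair (2023, 2024); see Santilli (2026) for its extension to varifolds.

### 2.3. Upper Bound on Mixing Time

To make use of any further knowledge about the shape, set
$$M=\max\Big\{1,\ \frac{2\nu_{d-1}}{\nu_d\,\sigma\,h(\mathcal C_\sigma)}\Big\}.$$
Inequality (1) says exactly that $M\le N$.

**Theorem 2.** *Assume (A1) and (A2), and let $0<r\le\sigma/\sqrt d$ and $0<\delta<1$. Put*
$$T=c_1R^2\frac{\sigma^2}{r^2}\Big(M^2\log\frac{2RN}{M}+\log d\Big),\qquad K=16R^2N\Big(\frac\sigma r\Big)^d.$$
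*If $n\lambda_\sigma\nu_dr^d\ge c_2T^2K^2\log(nT/\delta)$, then with probability at least $1-\delta$,*
$$\tau_{n,r}(\mathcal C_\sigma[\mathbf X])\le T\le 2c_1R^2\frac{\sigma^2}{r^2}\big(N^2\log(2R)+\log d\big).\tag{2}$$

*Remark 3.* If $\mathcal C_\sigma$ has diameter $D$, then $N\le(D/2\sigma)^d$. So (2) replaces the factor $9^d(D/r)^{2d}$ by $(\sigma/r)^2(D/2\sigma)^{2d}$, or less. In particular, the rate $r^{-2}$ needs no convexity.

*Remark 4.* A convex set of diameter $D$ has $h\ge2/D$ (Dyer & Frieze, 1991). Its image under a volume-preserving $L$-Lipschitz bijection therefore has $h\ge2/(DL)$. For such $\mathcal C_\sigma$ we get $M\le\sqrt d\,DL/(2\sigma)$, and
$$T\le cR^2\,\frac{dD^2L^2}{r^2}\Big(\log(2R)+d\log\frac D\sigma\Big).$$
The factor $R^4d^3$ of Green et al. (2019) thus becomes $R^2d^2$, and the logarithms in $1/r$ disappear.

### 2.4. Matching Lower Bound

**Theorem 3.** *Let $\mathcal C$ be a line segment satisfying (A2) with $R\le2$, and let $0<r\le\sigma/\sqrt d$. Then, with probability 1,*
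$$\liminf_{n\to\infty}\tau_{n,r}(\mathcal C_\sigma[\mathbf X])\ge c_3\frac{\sigma^2}{r^2}\big(N^2+\log d\big).$$

*Remark 5.* Segments realize every $N\ge1$, and they occur as density clusters when $f$ attains its maximum along a ridge. For $R\le2$ and large $n$, the worst-case mixing time is therefore of order $(\sigma/r)^2(N^2+\log d)$.

## 3. Cluster Estimation

Let $\mathbf D$ and $\mathbf W$ be the degree and random walk matrices of $G_{n,r}$, and write $\operatorname{vol}(S)=\sum_{u\in S}\mathbf D_{uu}$. The PPR vector with seed $v$ solves $\mathbf p=\alpha\mathbf e_v+(1-\alpha)\mathbf p\mathbf W$. Combining Theorem 2 with the argument of Zhu et al. (2013) gives a recovery guarantee for every shape.

**Corollary 1.** *Assume (A1), (A2) and $0<r\le\sigma/\sqrt d$. Suppose $f\le\eta\lambda_\sigma$ almost everywhere on $\mathcal C_{\sigma+r}\setminus\mathcal C_\sigma$, for some $\eta>0$. Let $S=\mathcal C_\sigma[\mathbf X]$ and $\alpha=1/(10T)$. With probability tending to 1, the following holds for a set of seeds in $S$ of volume at least $\operatorname{vol}(S)/2$. For every $\beta\in[\frac14,\frac12]$, the sweep cut $\widehat C=\{u:p_u>\beta\mathbf D_{uu}/\operatorname{vol}(S)\}$ satisfies*
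$$\operatorname{vol}(\widehat C\,\triangle\,S)\le c\,\eta\,T\operatorname{vol}(S).$$

At $r=\sigma/\sqrt d$ and bounded $R$, the relative error is $O\big(\eta d(N^2+\log d)\big)$.

## 4. Discussion

Connectedness, thickness and volume suffice to control the internal connectivity of a density cluster. At a given volume, no amount of bending, branching or adding bottlenecks gives a smaller Cheeger constant than a straight tube.

Several questions remain. We have not optimized the sample size or the dependence on $R$ in Theorem 2. Also, Theorem 1 identifies the least possible cut area only for $t\ge1/2$. We expect the segment to be extremal for $t<1/2$ as well, but we have not proved this.

## References

Almgren, F. Optimal isoperimetric inequalities. *Indiana Univ. Math. J.*, 35, 1986.

Anonymous. Local spectral clustering of density upper level sets. Submission to ICML, n.d.

Bokowski, J. and Sperner, E. Zerlegung konvexer Körper durch minimale Trennflächen. *J. Reine Angew. Math.*, 311/312, 1979.

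Brendle, S. The isoperimetric inequality for a minimal submanifold in Euclidean space. *J. Amer. Math. Soc.*, 34, 2021.

Brendle, S. and Eichmair, M. Proof of the Michael–Simon–Sobolev inequality using optimal transport. *J. Reine Angew. Math.*, 2023.

Brendle, S. and Eichmair, M. The isoperimetric inequality. *Notices Amer. Math. Soc.*, 71, 2024.

Burago, Yu. D. and Maz'ya, V. G. *Potential Theory and Function Theory for Irregular Regions*. Consultants Bureau, 1969.

Chaudhuri, K. and Dasgupta, S. Rates of convergence for the cluster tree. In *NIPS*, 2010.

Choe, J., Ghomi, M., and Ritoré, M. The relative isoperimetric inequality outside convex domains in $\mathbb R^n$. *Calc. Var. PDE*, 29, 2007.

Dyer, M. and Frieze, A. Computing the volume of convex bodies: a case where randomness provably helps. *Proc. Sympos. Appl. Math.*, 44, 1991.

Goel, S., Montenegro, R., and Tetali, P. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 11, 2006.

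Green, A., Balakrishnan, S., and Tibshirani, R. J. Local spectral clustering of density upper level sets. arXiv:1911.09714v1, 2019.

Kiwi, M., Martinez, C., and Mitsche, D. Mixing time and isoperimetry in random geometric graphs. arXiv:2510.19951, 2025.

Kleiner, B. An isoperimetric comparison theorem. *Invent. Math.*, 108, 1992.

Krejčiřík, D., Leonardi, G. P., and Vlachopulos, P. The Cheeger constant of curved tubes. arXiv:1811.12095, 2018.

Lovász, L. and Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4, 1993.

Maggi, F. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge, 2012.

Santilli, M. The optimal isoperimetric inequality for varifolds. arXiv:2609.24716, 2026.

Vempala, S. S. and Wibisono, A. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.

Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

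Zhu, Z. A., Lattanzi, S., and Mirrokni, V. S. A local algorithm for finding well-connected clusters. In *ICML*, 2013.

---

# Supplement

By scaling we take $\sigma=1$ throughout. Write $k=d-1$. Log-convexity of the gamma function gives $\nu_{d-1}/\nu_d\le\sqrt{(d+1)/(2\pi)}$. Together with $\nu_0/\nu_1=1/2$, this yields
$$\nu_{d-1}/\nu_d\le\sqrt d/2\qquad(d\ge1).\tag{3}$$

## A. Proof of Theorem 1

Besides the basic theory of sets of finite perimeter, we use three published facts.

**(F1)** A subset of the unit ball with volume $\nu_d/2$ has perimeter at least $\nu_k$ inside the ball (Burago & Maz'ya, 1969; Bokowski & Sperner, 1979).

**(F2)** Suppose there are $L,r_0>0$ such that $\operatorname{Per}(A;U)\le\operatorname{Per}(A';U)+L\,\nu(A\triangle A')$ whenever $A\triangle A'\Subset U\cap B(x,r_0)$ for some $x$. Then the reduced boundary $\partial^*A\cap U$ is a $C^{1,\gamma}$ hypersurface. It is smooth if its distributional mean curvature is constant (Maggi, 2012, Theorem 21.8 and Chapter 27).

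**(F3)** Given a compactly supported probability measure on $\mathbb R^d$ and one on the closed unit ball, there are a convex 1-Lipschitz $u:\mathbb R^d\to\mathbb R$ and a coupling concentrated on $\{(x,\xi):\xi\in\partial u(x)\}$. A locally semiconvex function on a smooth manifold has a Hessian almost everywhere. This Hessian is the derivative of the gradient and the density of the absolutely continuous part of the distributional Hessian, whose singular part is nonnegative (Villani, 2009, Theorems 5.10, 14.1 and 14.25).

Below, $\Sigma$ is the reduced boundary of $A$ in the open set under discussion, and $\mathbf n$ is its outer normal. Integrals over $\Sigma$ are with respect to $\mathcal H^k$.

### A.1. An Inequality on Surfaces of Constant Mean Curvature

The proof of the next lemma, including the choice of target density, follows Brendle & Eichmair (2023, 2024). We average the mean curvature term along each normal line, which makes its cost quadratic in $H$. We need this in Section A.3.

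**Lemma 1.** *Let $U$ be bounded and open, and let $0<P=\operatorname{Per}(A;U)<\infty$. Suppose $\Sigma$ is smooth and, for a constant $H$,*
$$\int_\Sigma\operatorname{div}_\Sigma X=H\int_\Sigma X\cdot\mathbf n\qquad\text{for all }X\in C_c^\infty(U;\mathbb R^d).\tag{4}$$
*For $a>0$, let $\Theta=\Theta(a)=k+\log(\nu_ka^k/P)-a^2H^2/4$. Then*
$$a\int_\Sigma|\nabla^\Sigma\chi|\ge\Theta\int_\Sigma\chi\qquad\text{for all }0\le\chi\in C^\infty_c(U).\tag{5}$$

*Proof.* Let $w(\xi)=(\pi\nu_k)^{-1}(1-|\xi|^2)^{-1/2}$ for $|\xi|<1$, and $w=0$ elsewhere. Its integral along every chord is $1/\nu_k$, so $w$ is a probability density. Apply (F3) to $\mathcal H^k|_\Sigma/P$ and $w$. For compact $E\subset\Sigma$, this gives $\mathcal H^k(E)/P\le\int_{\partial u(E)}w$.

The restriction $u|_\Sigma$ is locally semiconvex. Let $\mathrm{II}=\nabla^\Sigma\mathbf n$, which has trace $H$ by (4). Suppose $u|_\Sigma$ has a Hessian at $x$, and $\xi\in\partial u(x)$. Then $x$ minimizes $y\mapsto u(y)-\xi\cdot y$ on $\Sigma$, so for some $z\in\mathbb R$,
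$$\xi=\nabla^\Sigma u+z\mathbf n,\qquad \nabla^2_\Sigma u+z\,\mathrm{II}\succeq0.$$
Up to a null set, $\Sigma$ is a countable union of compact sets of such points $x$, on each of which $\nabla^\Sigma u$ is Lipschitz. Over these sets, the map $(x,z)\mapsto\nabla^\Sigma u+z\mathbf n$ has Jacobian $|\det(\nabla_\Sigma^2u+z\,\mathrm{II})|$. Applying the area formula over their compact subsets $E$, we obtain, almost everywhere on $\Sigma$,
$$\frac1P\le\int_{\{z:\,\nabla^2_\Sigma u+z\mathrm{II}\succeq0\}}w(\nabla^\Sigma u+z\mathbf n)\det(\nabla^2_\Sigma u+z\,\mathrm{II})\,dz.$$
A positive semidefinite $k\times k$ matrix $Y$ satisfies $\det Y\le a^{-k}e^{a\operatorname{tr}Y-k}$. Substitute $z=b\cos\theta$, where $b=(1-|\nabla^\Sigma u|^2)^{1/2}\le1$:
$$\frac{\nu_ka^k}P\le e^{a\Delta_\Sigma u-k}\,\frac1\pi\int_0^\pi e^{aHb\cos\theta}d\theta\le e^{a\Delta_\Sigma u-k+a^2H^2/4}.$$
Thus $a\Delta_\Sigma u\ge\Theta$ almost everywhere.

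Let $u_\epsilon$ be mollifications of $u$ in $\mathbb R^d$. They are convex and 1-Lipschitz, so
$$\Delta_\Sigma u_\epsilon=\operatorname{div}_\Sigma\nabla u_\epsilon-H\partial_{\mathbf n}u_\epsilon\ge-|H|.$$
Taking $X=\chi\nabla u_\epsilon$ in (4) gives $\int_\Sigma\chi\Delta_\Sigma u_\epsilon\le\int_\Sigma|\nabla^\Sigma\chi|$. For $\varphi\in C_c^\infty(\Sigma)$ with $0\le\varphi\le1$, (F3) now gives
$$\int_\Sigma\varphi\chi(\Delta_\Sigma u+|H|)\le\lim_{\epsilon\to0}\int_\Sigma\varphi\chi(\Delta_\Sigma u_\epsilon+|H|)\le\int_\Sigma\big(|\nabla^\Sigma\chi|+|H|\chi\big).$$
Insert $a\Delta_\Sigma u\ge\Theta$ and let $\varphi\uparrow1$. ∎

### A.2. Varying the Radius

Fix a finite set $\mathcal F\subset\mathbb R^d$. Let $\rho=\operatorname{dist}(\cdot,\mathcal F)$ and $U_s=\{\rho<s\}$. The function $\rho^2-|x|^2$ is concave, and $|\nabla\rho|=1$ almost everywhere. Hence $\Delta\rho\le k/\rho$ in the sense of distributions off $\mathcal F$.

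For $A$ of finite perimeter in $U_{\bar s}$ and $0<s\le\bar s$, define
$$P(s)=\operatorname{Per}(A;U_s),\qquad V(s)=\nu(A\cap U_s),\qquad W(s)=V'(s).$$
By the coarea formula, $W(s)=\mathcal H^k(A\cap\{\rho=s\})\le|\mathcal F|\,d\nu_ds^k$ for almost every $s$.

**Lemma 2.** *Let $a,\beta\ge0$ with $a^2+\beta^2=1$. Suppose (5) holds in $U=U_{\bar s}$ for some $\Theta\in\mathbb R$. Then, as distributions on $(0,\bar s)$,*
$$P'\ge\beta\,(W'-kW/s)+\Theta P.\tag{6}$$

*Proof.* Let $0\le\varphi\in C_c^\infty(0,\bar s)$, and let $\rho_\epsilon$ be a mollification of $\rho$. Since $|\nabla\rho_\epsilon|\le1$, on $\Sigma$ we have
$$1\ge-\beta\,\partial_{\mathbf n}\rho_\epsilon+a|\nabla^\Sigma\rho_\epsilon|.$$
Multiply by $\varphi(\rho_\epsilon)$ and integrate over $\Sigma$. For the first term, the divergence theorem gives
$$\int_\Sigma\varphi(\rho_\epsilon)\partial_{\mathbf n}\rho_\epsilon=\int_A\operatorname{div}\big(\varphi(\rho_\epsilon)\nabla\rho_\epsilon\big)\le\int\Big(\varphi'+\frac{k\varphi}s\Big)W\,ds+o(1).$$
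For the second, (5) with $\chi=\int_{\rho_\epsilon}^\infty\varphi$ gives
$$a\int_\Sigma\varphi(\rho_\epsilon)|\nabla^\Sigma\rho_\epsilon|\ge\Theta\int\varphi P\,ds+o(1).$$
Finally, $\int_\Sigma\varphi(\rho_\epsilon)\to\int\varphi\,dP$. ∎

The hypothesis always holds with $a=\Theta=0$ and $\beta=1$. Since $P$ is left-continuous, $W$ therefore has a left-continuous version on $(0,\bar s]$, for which
$$G(s)=P(s)-W(s)+k\int_{A\cap U_s}\rho^{-1}\quad\text{is nondecreasing.}\tag{7}$$
We always use this version. With it, (6) can be integrated between any two radii in $(0,\bar s]$. Note that $W(s)$ does not change when $A$ is modified on a compact subset of $U_s$.

### A.3. Sets That Are a Minority in Every Ball

For $m\ge0$, define $\vartheta\in[0,\pi/2]$ and $I(m)$ by
$$k\nu_k\int_0^\vartheta\sin^{k-1}z\,dz=\min\{m,d\nu_d/2\},\qquad I(m)=\nu_k\sin^k\vartheta.$$
Thus $I(m)$ is the area of the flat base of a cap of area $m$ on the unit sphere, held constant beyond the hemisphere. The function $I$ is concave and $C^1$, with $I'=\cos\vartheta$. For $0<m<d\nu_d/2$ we have $I''=-\sin^2\vartheta/(kI)$. Hence
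$$I=\nu_k(1-I'^2)^{k/2},\qquad 0\le-I''\le\frac1{kI}\quad(m>0),\tag{8}$$
where the second statement refers to both one-sided derivatives.

For $w,v\ge0$, define
$$J(w,v)=I(m)-(m-w)I'(m),\qquad m=\max\{w,\ d\cdot v\}.$$
This function is continuous. Concavity of $I$, (8) and $d/k\le2$ give the following properties.

- **(J1)** $I(w)\le J(w,v)\le I(m)\le\nu_k$, and $J(w,v)=\nu_k$ if $v\ge\nu_d/2$.
- **(J2)** $\partial_wJ=I'(m)\in[0,1]$, and this derivative is continuous.
- **(J3)** For $v>0$, $J$ is locally Lipschitz in $v$, with one-sided derivatives in $[0,\,2(m-w)/I(m)]$.

**Proposition 1.** *Let $A\subseteq U_1$ have finite perimeter in $U_1$, and suppose $\nu(A\cap B(x,1))\le\nu_d/2$ for all $x\in\mathcal F$. Then $P(1)\ge J(W(1),V(1))$.*

*Proof.* Call $(A,s)$ *admissible* if $0<s\le1$, the set $A\subseteq U_s$ has finite perimeter in $U_s$, and $\nu(A\cap B(x,s))\le\nu_ds^d/2$ for all $x\in\mathcal F$. Define its deficit by
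$$\mathcal D(A,s)=s^{-k}P(s)-J\big(s^{-k}W(s),\,s^{-d}V(s)\big).$$
Suppose for contradiction that $\inf\mathcal D<0$.

*Step 1: the infimum is attained.* Choose $s_0\le1$ so that the balls $B(x,s_0)$, $x\in\mathcal F$, are disjoint. For $s<s_0$, dilating each ball about its center to radius $s_0$ preserves admissibility and deficit. So there is a minimizing sequence $(A_i,s_i)$ with $s_i\to s\in[s_0,1]$.

The perimeters are bounded, by (J1). After passing to a subsequence, $1_{A_i}\to1_A$ in $L^1(\mathbb R^d)$ with $(A,s)$ admissible, $P_{A_i}(s_i)\to P_\infty\ge P_A(s)$, and $W_{A_i}(s_i)\to W_\infty$.

Take $s'<s''<s$. By (7), $G_{A_i}(s_i)$ is eventually at least the average of $G_{A_i}$ over $[s',s'']$. That average is lower semicontinuous under $L^1$ convergence, by Fatou's lemma and the identity $\int_{s'}^{s''}W=V(s'')-V(s')$. Letting $s'\uparrow s$ gives $\liminf G_{A_i}(s_i)\ge G_A(s)$. Since $\rho^{-1}$ is locally integrable, this means
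$$W_\infty-W_A(s)\le P_\infty-P_A(s).$$
The right side is nonnegative, so (J2) gives $\mathcal D(A,s)\le\lim\mathcal D(A_i,s_i)$.

Rescale $\mathcal F$ and $A$ so that $s=1$. The pair remains minimal among admissible pairs. Write $P,W,V$ for its values at radius 1, and let $m=\max\{W,dV\}$. Then
$$P<J(W,V)\le I(m)\le\nu_k.\tag{9}$$

*Step 2: the mean curvature is constant and small.* By (9) and (F1), the volume constraint in each ball is strict. Small perturbations of the set, and small decreases of the radius, are therefore admissible.

If $P=0$, then $1_A$ is constant on each ball, hence zero, and the deficit vanishes. So $P>0$ and $V>0$.

For $A\triangle A'\Subset U_1$ of small volume, minimality gives
$$\operatorname{Per}(A';U_1)-P\ge J(W,\nu(A'))-J(W,V)\ge-L\,|\nu(A')-V|\tag{10}$$
for some finite $L$. Apply this along the flow of a field $X\in C_c^\infty(U_1;\mathbb R^d)$. It shows that $\int_\Sigma\operatorname{div}_\Sigma X=0$ whenever $\int_\Sigma X\cdot\mathbf n=0$. Hence (4) holds for some constant $H$. By (F2), $\Sigma$ is smooth, and so Lemma 1 applies.

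Fix $X$ with $\int_\Sigma X\cdot\mathbf n=1$, and let $A_z$ be the image of $A$ under its flow at time $z$. Then
$$\nu(A_z)=V+z+o(z),\qquad \operatorname{Per}(A_z;U_1)=P+Hz+o(z).$$
Use the first inequality of (10) for both signs of $z$. With (J3) and (9), it gives $0\le H\le2(m-W)/P$. In particular, $H=0$ if $dV\le W$. In all cases,
$$H\,(dV-W)\ge H^2P/2.\tag{11}$$

*Step 3: shrinking the radius.* Let $s=1-\epsilon$, so that $V(s)=V-\epsilon W+o(\epsilon)$. For small $\epsilon$, the support of $X$ lies in $U_s$. We can then choose
$$z=-\epsilon(dV-W)+o(\epsilon)\quad\text{such that}\quad\nu(A_z\cap U_s)=s^dV.$$
The pair $(A_z\cap U_s,s)$ is admissible. Its perimeter is $P(s)+Hz+o(\epsilon)$, and its boundary term is still $W(s)$.

By (J2) and the mean value theorem,
$$J(W,V)-J(s^{-k}W(s),V)=\beta_\epsilon\big(W-s^{-k}W(s)\big),\qquad \beta_\epsilon\to\beta:=I'(m)<1.$$
Compare the deficit of the new pair with the minimum, and multiply by $s^k=1-k\epsilon+o(\epsilon)$. This gives
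$$P-P(s)-\beta_\epsilon\big(W-W(s)\big)\le\epsilon\big[kP-k\beta W-H(dV-W)\big]+o(\epsilon).$$

For the opposite bound, apply Lemmas 1 and 2 with $\beta_\epsilon$ and $a_\epsilon=(1-\beta_\epsilon^2)^{1/2}\to a:=(1-\beta^2)^{1/2}>0$. Integrating (6) from $s$ to 1 gives
$$P-P(s)-\beta_\epsilon\big(W-W(s)\big)\ge\epsilon\big[\Theta(a)P-k\beta W\big]+o(\epsilon).$$

The two bounds and (11) imply $\Theta(a)\le k-H^2/2$. By (8), $\nu_ka^k=I(m)$. Therefore
$$\log\frac{I(m)}P\le\frac{a^2H^2}4-\frac{H^2}2\le0,$$
which contradicts (9). ∎

### A.4. Completing the Proof

*Part (a).* Suppose $p<1$. By (F1), the continuous function $x\mapsto\nu(A\cap B(x,1))$ never equals $\nu_d/2$ on $\mathcal C$. Since $\mathcal C$ is connected, we may assume that it is below $\nu_d/2$ throughout, replacing $A$ by its complement if necessary.

Take increasing finite sets $\mathcal F_i\subseteq\mathcal C$ with dense union. Their 1-expansions increase to $\mathcal C_1$. Apply Proposition 1 to the part of $A$ in each expansion, and write $P_i,W_i,V_i$ for the values at radius 1. Then $V_i\to\nu(A)$ and
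$$\nu_k>\nu_kp\ge P_i\ge J(W_i,V_i)\ge J(0,V_i).\tag{12}$$
In the limit, $J(0,\nu(A))<\nu_k$, so $\nu(A)<\nu_d/2$ by (J1). Thus $t=\nu(A)/\nu_d<1/2$, which proves (a).

*Part (b).* Let $s=(2t)^{1/d}<1$. The set $\mathcal C_1$ is the $s$-expansion of the connected set $\mathcal C_{1-s}$. Part (a) at scale $s$ gives $p\ge s^k$, which is the first bound.

The second bound equals $t^{k/d}\sqrt{\tfrac d2(1-t^{2/d})}$. Since $k/d\ge1/2$,
$$t^{k/d}\sqrt{\tfrac d2(1-t^{2/d})}\le t^{k/d}\sqrt{\log(1/t)}\le t^{k/(2d)}.\tag{13}$$
So we may assume $p\le t^{k/(2d)}<1$, and then (12) applies.

By (J1), $I(W_i)\le\nu_kp$. Concavity gives $W_iI'(W_i)\le I(W_i)$, and (8) gives $I'(W_i)\ge\sqrt{1-p^{2/k}}$. Hence $W_i\le\nu_kp/\sqrt{1-p^{2/k}}$.

For almost every $s$, the perimeter of $A\cap U_s$ in $\mathbb R^d$ is at most $P(s)+W(s)$. Apply the Euclidean isoperimetric inequality and let $s\uparrow1$:
$$d\nu_d^{1/d}V_i^{k/d}\le P_i+W_i\le\frac{2\nu_kp}{\sqrt{1-p^{2/k}}}.$$
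Letting $i\to\infty$ and using (3) gives $p\ge t^{k/d}\sqrt{d(1-p^{2/k})}$. The bound follows because $1-p^{2/k}\ge1-t^{1/d}\ge(1-t^{2/d})/2$.

*Part (c).* We have $t\le N/2$ and $N\ge1$. So (a) and (b) give $p\ge\min\{1,2t\}\ge2t/N$, which is (1). For a segment, the perpendicular bisector has $p=1$ and $t=N/2$. ∎

## B. Proof of Theorem 2

The passage from isoperimetry to uniform mixing follows the spectral profile method (Goel et al., 2006). We apply it to two steps of the walk, so no laziness is needed.

Write $\Omega=\mathcal C_1$ and $\mu=\nu|_\Omega/\nu_d$, so that $\mu(\Omega)=N$. For $x\in\Omega$, let
$$B_x=\{y\in\Omega:\|y-x\|\le r\},\qquad \ell(x)=r^{-d}\mu(B_x).$$
We claim that
$$1/4\le\ell\le1.\tag{14}$$
Write $x=x_0+se$ with $x_0\in\mathcal C$, $0\le s<1$ and $\|e\|=1$. If $\|z\|\le r$ and $z\cdot e\le-r^2/2$, then $\|se+z\|^2\le s^2+r^2(1-s)<1$, so $x+z\in\Omega$. By (3), such $z$ fill a fraction at least $1/2-r\sqrt d/4\ge1/4$ of $B(0,r)$. This proves (14).

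### B.1. From Perimeter to a Dirichlet Form

Define the nonincreasing functions
$$\psi(t)=\begin{cases}\sqrt{\tfrac d2(t^{-2/d}-1)},&0<t<1/2,\\ 1/(4\min\{t,M\}),&t\ge1/2,\end{cases}\qquad\Gamma(t)=2^{-11}\min\{1,\ r\psi(t/8)\}.$$
On $(0,1/2)$ the function $t\psi(t)$ is at most 1, by (13). It is also increasing there: its derivative first vanishes at $(1-1/d)^{d/2}\ge1/2$. The definition of $M$ gives $p\ge2t/M$ in the notation of Theorem 1. Combining these facts with that theorem,
$$\operatorname{Per}(E;\Omega)\ge\nu_k\,t\psi(t)\quad\text{whenever }\mu(E),\ \mu(\Omega\setminus E)\ge t.\tag{15}$$

Let
$$\mathcal E(g)=r^{-d}\int\min_{z\in\mathbb R}\int_{B_x}(g-z)^2\,d\mu\,d\mu(x)=\frac12\iint\big(g(y)-g(y')\big)^2\kappa(y,y')\,d\mu\,d\mu.$$
Here $\kappa(y,y')=r^{-d}\int_{B_y\cap B_{y'}}\mu(B_x)^{-1}d\mu(x)$ is symmetric, and $\int\kappa(y,\cdot)\,d\mu=\ell(y)\le1$.

**Lemma 3.** *If $0<t=\mu(A)\le N/2$, then $\mathcal E(1_A)\ge t\,\Gamma(t)$.*

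*Proof.* Let $a(x)=r^{-d}\mu(A\cap B_x)$ and $b=\ell-a$, so that $\mathcal E(1_A)=\int(ab/\ell)\,d\mu$. We may assume $\mathcal E(1_A)<t/32$.

For $|\theta|\le1/8$, put $E_\theta=\{a-b>\theta\}$. Outside $E_\theta$ we have $b\ge\ell/4$, by (14). Hence
$$t/4\le\int_A\ell\,d\mu=\int a\,d\mu\le\mu(E_\theta)+4\mathcal E(1_A),$$
and so $\mu(E_\theta)\ge t/8$. In the same way, $\mu(\Omega\setminus E_\theta)\ge t/8$.

Since $\nu(B(x,r)\triangle B(y,r))\le2\nu_kr^k\|x-y\|$, the function $a-b$ has Lipschitz constant at most $2\nu_k/(\nu_dr)$. On the set $E_*=\{|a-b|\le1/8\}$ we have $ab/\ell\ge1/32$. The coarea formula and (15) now give
$$\frac14\,\nu_k\,\frac t8\,\psi(t/8)\le\int_{-1/8}^{1/8}\operatorname{Per}(E_\theta;\Omega)\,d\theta\le\frac{2\nu_k}r\mu(E_*)\le\frac{64\nu_k}r\,\mathcal E(1_A).\qquad∎$$

**Lemma 4.** *Let $g\in L^2(\mu)$ have median $z$, with $\int|g|\,d\mu\le L$ and $Y=\int(g-z)^2d\mu>0$. Then $\mathcal E(g)\ge\frac14\Gamma(4L^2/Y)^2\,Y$.*

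*Proof.* Let $\theta=Y/(4L)$ and $g_\pm=(\pm(g-z)-\theta)_+$. A median minimizes $L^1$ distance, so $\int|g-z|\,d\mu\le L$. Hence each set $\{g_\pm>0\}$ has measure at most $\min\{N/2,\,4L^2/Y\}$, and
$$\int(g_+^2+g_-^2)\,d\mu\ge Y-2\theta L=Y/2.$$
Apply Lemma 3 to the level sets of $g_\pm^2$, and then the Cauchy–Schwarz inequality:
$$\Gamma(4L^2/Y)\int g_\pm^2\,d\mu\le\frac12\iint|g_\pm^2(y)-g_\pm^2(y')|\,\kappa\,d\mu\,d\mu\le\Big(2\,\mathcal E(g_\pm)\int g_\pm^2\,d\mu\Big)^{1/2}.$$
The claim follows from $\mathcal E(g)\ge\mathcal E(g_+)+\mathcal E(g_-)$. ∎

### B.2. The Population Walk

Let $\omega(x)=\mathbb P(B_x)$ and $Qg(x)=\omega(x)^{-1}\int_{B_x}g\,d\mathbb P$. This walk is reversible with respect to
$$\mu_f=\frac{f\,\omega}{\Lambda_\sigma^2\nu_dr^d}\,\mu,\qquad\text{which satisfies}\qquad\frac\mu{4R^2}\le\mu_f\le\mu.$$
Let $\pi=\mu_f/\mu_f(\Omega)$, and let $q_j(x,y)$ be the symmetric $j$-step transition density with respect to $\pi$. With $Z=\int_\Omega\omega\,d\mathbb P$,
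$$q_1(x,y)=\frac{Z\,1\{\|x-y\|\le r\}}{\omega(x)\omega(y)}\le16R^2r^{-d}\mu_f(\Omega)\le K.$$
Hence $q_j\le K$ for all $j\ge1$. Since $f\ge\lambda_\sigma$ on $\Omega$,
$$\int\big(g^2-(Qg)^2\big)d\mu_f=\int\min_z Q\big[(g-z)^2\big]\,d\mu_f\ge R^{-2}\mathcal E(g).\tag{16}$$

Fix $x\in\Omega$ and define
$$g_j=\frac{q_j(x,\cdot)}{\mu_f(\Omega)},\qquad y_j=\min_z\int(g_j-z)^2d\mu_f,\qquad t_j=\frac{64R^4}{y_j}\in(0,\infty].$$
Then $g_{j+1}=Qg_j$ and $\int g_j\,d\mu\le4R^2$. Also $y_1\le\sup g_1\le16R^2r^{-d}$, so $t_1\ge r^d$.

Apply (16) and Lemma 4 with $L=4R^2$, noting that $Y\ge y_j$. This gives $y_j-y_{j+1}\ge\Gamma(t_j)^2y_j/(4R^2)$, and hence
$$\log t_{j+1}\ge\log t_j+\frac{\Gamma(t_j)^2}{4R^2}.$$
So for each integer $i$, the sequence $t_j$ spends at most $cR^2\big(1+r^{-2}\psi(e^i)^{-2}\big)$ steps in $[e^i,e^{i+1})$. We count the steps until $t_j\ge2^{10}R^4N$.

- *Negative $i$.* There are at most $\lceil d\log(1/r)\rceil\le cr^{-2}\log d$ relevant values, because $r^{-2}\ge d$. Moreover,
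$$\sum_{i\ge1}\psi(e^{-i})^{-2}\le\sum_{i\ge1}\frac1{i+i^2/d}=\sum_{i=1}^d\frac1i\le1+\log d.$$
- *Nonnegative $i$.* Here $\psi(e^i)^{-2}=16\min\{e^i,M\}^2\ge1$. The sum over $e^i\le2^{10}R^4N$ is at most $cM^2\log(2RN/M)$.

For a suitable $c_1$, there is thus an integer $j\le T/2$ such that, for every $x$,
$$\|q_j(x,\cdot)-1\|_{L^2(\pi)}^2=\mu_f(\Omega)\,y_j\le1/16.$$
By symmetry and the Cauchy–Schwarz inequality, $j_*=2j\le T$ satisfies
$$|q_{j_*}-1|\le1/16\quad\text{on }\Omega\times\Omega.\tag{17}$$

### B.3. From Population to Sample

Let $S=\mathcal C_1[\mathbf X]$. Let $\widetilde D_v$ be the degrees of $G_{n,r}[S]$, and $\widehat Q$ its transition operator. Put
$$\widehat q_j(v,u)=q^{(j)}_{vu}/\widetilde\pi_u,\qquad\zeta=\frac{\sum_{v\in S}\widetilde D_v}{n^2Z}.$$

**Lemma 5.** *Fix $j\ge1$. Except with probability at most $cjn^2\exp\big(-c'n\lambda_\sigma\nu_dr^d/(jK)^2\big)$, the set $S$ is nonempty and*
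$$|\widehat q_j(v,u)/\zeta-q_j(x_v,x_u)|\le1/32\qquad\text{for all }u,v\in S.$$

*Proof.* Let $\epsilon=1/(96jK)$. Condition on $x_u,x_v\in\Omega$. Let $\varphi$ be either the constant 1 or one of the functions $q_i(\cdot,x_u)/K$ with $1\le i<j$. Each takes values in $[0,1]$.

Apart from at most two terms, the variables $1\{x_w\in B_{x_v}\}\varphi(x_w)$ are i.i.d. Their variance is at most $\omega(x_v)$, and $\omega(x_v)\ge\lambda_\sigma\nu_dr^d/4$. By Bernstein's inequality and a union bound, outside an event of the stated probability,
$$\Big|\frac1n\sum_w1\{x_w\in B_{x_v}\}\varphi(x_w)-\int_{B_{x_v}}\varphi\,d\mathbb P\Big|\le\epsilon\,\omega(x_v)$$
for all $u,v\in S$ and all such $\varphi$. The event $S=\emptyset$ has probability at most $e^{-n\lambda_\sigma\nu_d}$, which is absorbed in the bound.

It follows that, on $S$,
$$|\widehat q_1/\zeta-q_1|\le3\epsilon K,\qquad|\widehat Qq_i(\cdot,x_u)-q_{i+1}(\cdot,x_u)|\le3\epsilon K\quad(1\le i<j).$$
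We have $\widehat q_j(\cdot,u)=\widehat Q^{j-1}\widehat q_1(\cdot,u)$, and $\widehat Q$ is a contraction in the supremum norm. So the errors add up to at most $3j\epsilon K=1/32$. ∎

Apply Lemma 5 with $j=j_*$. By (17), with probability at least $1-\delta$, all values of $\widehat q_{j_*}/\zeta$ lie in $[29/32,35/32]$. Since $\sum_u\widehat q_{j_*}(v,u)\widetilde\pi_u=1$, so does $1/\zeta$. Hence $\widehat q_{j_*}\in[29/35,35/29]\subset[3/4,5/4]$, and $\tau_{n,r}(S)\le T$.

The second inequality in (2) follows from $M\le N$ and $M^2\log(N/M)\le N^2/(2e)$. ∎

## C. Proof of Theorem 3

We keep the notation of Section B. Fix $j\ge1$, and suppose first that $\|q_j-1\|_{L^2(\pi\otimes\pi)}>1/2$. Then almost surely some pair of samples satisfies $|q_j(x_v,x_u)-1|>1/2$. The strong law for U-statistics gives $\zeta\to1$. By Lemma 5 and the Borel–Cantelli lemma, almost surely $\tau_{n,r}(S)\ne j$ for all large $n$.

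It therefore suffices to prove the lower bound for those $j$ with $\|q_j-1\|_{L^2(\pi\otimes\pi)}\le1/2$. The operator $Q$ is self-adjoint and Hilbert–Schmidt on the mean-zero subspace of $L^2(\pi)$. For such $j$, its eigenvalues $\gamma_i$ there satisfy
$$\sum_i\gamma_i^{2j}\le1/4.\tag{18}$$

For a unit vector $e$, let $g$ be the function $x\mapsto e\cdot x$ minus its $\pi$-mean. By (14), one step of the walk has density at most $4R\le8$ relative to the uniform law on $B(x,r)$. Hence $\langle g,g-Qg\rangle_\pi\le4r^2/d$.

The Lebesgue density of $\pi$ is at most $16/\nu(\Omega)$. Suppose all sections of $\Omega$ orthogonal to $e$ have area at most $b\,\nu(\Omega)$. Then $g$ has density at most $16b$, and so variance at least $1/(12(16b)^2)$. With $c_0=3072$,
$$\frac{\langle g,g-Qg\rangle_\pi}{\langle g,g\rangle_\pi}\le c_0r^2\,\frac{4b^2}d.$$

*Along the segment.* The sections have area at most $\nu_k$, so (3) allows $b=\sqrt d/(2N)$. If $c_0r^2/N^2<1$, some eigenvalue is at least $1-c_0r^2/N^2$. Then (18) and Bernoulli's inequality give
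$$j\ge\frac{N^2}{2c_0r^2}.$$
This bound is trivial if $c_0r^2/N^2\ge1$.

*In every direction.* Let $l$ be the length of the segment. A section has area at most that of the projection of $\Omega$ onto $e^\perp$. By (3), this is at most
$$\nu_k+l\nu_{k-1}\le\frac{\sqrt d}2(\nu_d+l\nu_k)=\frac{\sqrt d}2\,\nu(\Omega).$$
If $d\ge2c_0$, then $c_0r^2\le1/2$. The min–max principle, applied to the centered linear functions, gives $d$ eigenvalues that are at least $1-c_0r^2\ge e^{-2c_0r^2}$. By (18),
$$j\ge\frac{\log d}{4c_0r^2}.$$
If $d<2c_0$, then $\log d\le cN^2$ and the first bound suffices. ∎

## D. Proof of Corollary 1

This is the argument of Zhu et al. (2013), written for the non-lazy walk. Let $\Phi$ be the number of edges leaving $S$, divided by $\operatorname{vol}(S)$. By (14) and the law of large numbers for U-statistics, $\Phi$ converges to a limit of at most $4\eta$. So with probability tending to 1, $\Phi\le5\eta$ and $\tau_{n,r}(S)\le T$.

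The vector $\mathbf p$ is the law of the walk from $v$ after a geometric number of steps, with mean at most $1/\alpha$. Let $\epsilon_v$ be the probability that the walk leaves $S$ by that time. If $v$ is drawn from $S$ in proportion to its degree, each step exits $S$ with probability at most $\Phi$. By Markov's inequality, $\epsilon_v\le20\Phi T$ for a set of seeds carrying at least half of $\operatorname{vol}(S)$. Fix such a seed.

Let $\widetilde{\mathbf p}$ be the PPR vector on $G_{n,r}[S]$. Coupling the two walks until the first exit shows that $\mathbf p$ and $\widetilde{\mathbf p}$ are within $\epsilon_v$ in total variation. In particular,
$$\operatorname{vol}(\widehat C\setminus S)\le4\epsilon_v\operatorname{vol}(S).$$

Relative pointwise distance does not increase with time, so $\widetilde p_u\ge\frac34(1-\alpha)^T\widetilde\pi_u\ge\frac23\widetilde D_u/\operatorname{vol}(S)$. For $E=S\setminus\widehat C$, this gives
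$$\frac{\operatorname{vol}(E)}{2\operatorname{vol}(S)}\ge\sum_{u\in E}p_u\ge\frac23\Big(\frac{\operatorname{vol}(E)}{\operatorname{vol}(S)}-\Phi\Big)-\epsilon_v.$$
Hence $\operatorname{vol}(E)\le(4\Phi+6\epsilon_v)\operatorname{vol}(S)$. Adding the two bounds gives $\operatorname{vol}(\widehat C\triangle S)\le204\,\Phi T\operatorname{vol}(S)\le1020\,\eta T\operatorname{vol}(S)$. ∎
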